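# A Cube-Root Law for Max-Margin Classification with Wrong Labels under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many wrong labels the noiseless scaling law of the margin-maximizing Support Vector Machine (SVM) can tolerate. We work with Gaussian features and power-law source and capacity conditions, with coefficients $r>0$ and $\alpha>1$. With high probability, and simultaneously for all $2^n$ labelings of the $n$ training samples, the error is within constant factors of the noiseless error plus $(S/n)^{1/3}$. Here $S$ is the sum of the squared normalized teacher outputs over the mislabeled samples. We compute the exact prefactor $c_\alpha$ when the second term is small, but dominates both the noiseless error and the fraction of wrong labels. If $\alpha r>1/2$, a single randomly chosen wrong label lowers the error exponent to exactly $1/3$, and $n^{1/3}$ times the error converges in law to $c_\alpha|Z|^{2/3}$ with $Z$ standard Gaussian. If $\alpha r>1$, that one label makes the SVM slower than ridge classification.

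## I. Introduction and related work

Scaling laws relate the decay of the test error to a few spectral exponents of the data. For kernel methods these are the capacity and source coefficients $\alpha,r$ [2]. Cui, Loureiro, Krzakala and Zdeborová [1] studied noiseless kernel classification under Gaussian design. They found that the errors of the max-margin SVM and of optimally regularized ridge classification decay with exponents

$$
a_{\rm SVM}=\frac{\alpha\min(r,\frac12)}{1+\alpha\min(r,\frac12)},\qquad 
a_{\rm ridge}=\frac{\alpha\min(r,1)}{1+2\alpha\min(r,1)},\tag{1}
$$

and concluded that the SVM is always the faster of the two.

Both exponents assume that every label is correct. The max-margin classifier has to fit every label, so it is natural to ask how many can be wrong before its exponent changes. One might expect the answer to grow with $n$, since infinitely many directions are available to absorb an isolated mistake. We show that whenever $a_{\rm SVM}>1/3$, one wrong label is enough.

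### Related works

*Max-margin asymptotics* — Exact formulas for the max-margin error on Gaussian data are known when the dimension is proportional to $n$ [3, 4]. The rates (1) were obtained by extrapolating those of [3] to infinite dimension. Such formulas depend on the limiting fraction of wrong labels, and do not distinguish one wrong label from none.

*Interpolating noisy labels* — Fitting wrong labels can be harmless for very high-dimensional data [5]. For ridgeless regression with a power-law spectrum, it leaves an excess error proportional to the noise variance [6]. Lower bounds for interpolating classifiers at a constant noise level appear in [7, 8]. The effect of outliers on the hard-margin SVM with few samples in high dimension is studied in [9]. Label-flipping attacks on SVMs, including the heuristic of flipping points far from the boundary, go back to [10, 11].

*Cube-root rates* — The closest result we know is by Chinot, Kuchelmeister, Löffler and van de Geer [12]. For the maximum $\ell_1$-margin classifier with isotropic Gaussian features, an effectively $s$-sparse teacher and $k$ adversarial flips, they prove the upper bound $((s+k)/n)^{1/3}$ up to logarithms. Tight rates for that classifier, with no noise or constant noise, are in [13]. A one-third law also arises in online softmax training, from the samples near the decision boundary [14].

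*Techniques* — We use Gordon's comparison inequality [15] in the form of [16]. Bounding the norm of the interpolator first and then excluding regions of the norm ball follows [13, 17]. The role of the squared hinge loss in this comparison is known from [4, 18].

### Main contribution

Let $F$ be the set of mislabeled samples, and let $s_\mu$ be the teacher output on sample $\mu$, normalized to unit variance. In the Gaussian power-law model of [1], we prove that with high probability, for all $F$ at once,

$$
\epsilon_g^{\rm SVM}\asymp \epsilon_n+\Big(\frac1n\sum_{\mu\in F}s_\mu^2\Big)^{1/3}.
$$

Here $\epsilon_n$ is the noiseless rate $n^{-a_{\rm SVM}}$, with a logarithmic correction at $r=1/2$. The case $F=\emptyset$ is the rate found in [1], and our subject is the second term. Its exponent depends on neither $\alpha$ nor $r$.

We also find the exact prefactor of this term when it is small but dominates $\epsilon_n+|F|/n$. In that regime we obtain the limit law of the error under finitely many flips, the error under random label noise, and an asymptotically optimal label-flipping attack. All statements are proved directly in infinite dimension.

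## II. Setting

### A. Kernel classification with wrong labels

The features $\psi(x^1),\dots,\psi(x^n)\in\ell^2$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(\omega_k)$. The target is $f^\star(x)=\theta^{\star\top}\psi(x)$, with variance $\rho$. The *scores* $s_\mu=f^\star(x^\mu)/\sqrt\rho$ are independent standard Gaussians.

For $F\subseteq\{1,\dots,n\}$, let $y^\mu=-\mathrm{sign}(s_\mu)$ if $\mu\in F$, and $y^\mu=\mathrm{sign}(s_\mu)$ otherwise. The max-margin estimator is

$$
\hat w_F=\arg\min\{\|w\|:\ y^\mu w^\top\psi(x^\mu)\ge1\ \text{ for all }\mu\}.
$$

Almost surely it exists for every $F$, because the features are linearly independent. The set $F$ may depend arbitrarily on the data. We write

$$
S_F=\sum_{\mu\in F}s_\mu^2,\qquad \tau_F=(S_F/n)^{1/3}.
$$

### B. Source and capacity conditions

Throughout, $\alpha>1$ and $r>0$ are fixed, and as in [1],

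$$
\omega_k=k^{-\alpha},\qquad \theta_k^\star=k^{-\frac{1+\alpha(2r-1)}2}.\tag{2}
$$

The vector $b=\Sigma^{1/2}\theta^\star/\sqrt\rho$ has unit norm. Define

$$
B(D)^2=\sum_k b_k^2\,\frac{k^\alpha}{k^\alpha+D^\alpha},
$$

which decreases from $1$ to $0$ as $D$ grows. The *noiseless scale* $\epsilon_n$ is the unique solution of $\epsilon_n=B(n\epsilon_n)$.

Splitting the sum at $k=D$ gives $B(D)^2\asymp D^{-2\alpha\min(r,1/2)}$, with an extra factor $\log D$ if $r=1/2$. Hence $\epsilon_n\asymp n^{-a_{\rm SVM}}$, with an extra factor $(\log n)^{1/(2+\alpha)}$ if $r=1/2$. In all cases $n\epsilon_n\to\infty$.

### C. Misclassification error

The error $\epsilon_g(w)$ is the probability that $w^\top\psi(x)$ and $f^\star(x)$ have different signs on a fresh sample. It equals $1/\pi$ times the angle between $\Sigma^{1/2}w$ and $b$. We do not average over the training set, so $\epsilon_g(\hat w_F)$ is a random variable. "With high probability" means with probability tending to one as $n\to\infty$.

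## III. Max-margin classification

### A. Self-consistent equation

Let $J_j(t)=\mathbb E(t-Z)_+^j$ with $Z\sim\mathcal N(0,1)$. Let $t_\alpha$ be the unique positive solution (Lemma C.1) of

$$
(\alpha-1)\,t\,J_2(t)=2J_1(t),\qquad\text{and set}\qquad 
c_\alpha=\frac1\pi\left(\frac{3\sqrt{2\pi}}{J_3(t_\alpha)}\right)^{1/3}.\tag{3}
$$

Numerically $c_{3/2}\approx0.28$, $c_2\approx0.37$ and $c_3\approx0.47$. As $\alpha\to\infty$, $c_\alpha$ tends to $(3\pi)^{1/3}/\pi\approx 0.67$.

### B. Decay rates with wrong labels

**Theorem III.1 (all labelings).** *In the model (2), there are constants $c,C>0$, depending only on $\alpha$ and $r$, such that with high probability every $F\subseteq\{1,\dots,n\}$ satisfies*

$$
c\,(\epsilon_n+\tau_F)\le\epsilon_g(\hat w_F)\le C\,(\epsilon_n+\tau_F).
$$

**Theorem III.2 (exact prefactor).** *In the model (2), for every $\delta>0$ there is $\eta>0$ such that with high probability every $F$ with*

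$$
\epsilon_n+\frac{|F|}n\le\eta\,\tau_F\qquad\text{and}\qquad\tau_F\le\eta\tag{4}
$$

*satisfies $|\epsilon_g(\hat w_F)-c_\alpha\tau_F|\le\delta\,\tau_F$.*

The proofs are in Appendices A–C. The condition on $|F|$ says that the root-mean-square score of the flipped samples is much larger than $|F|/n$. It only excludes flips packed about as close to the decision boundary as their number allows.

The exponent has a simple heuristic explanation, which the proofs do not use. Suppose the estimator effectively uses $K$ directions. Reversing its prediction on a sample with score $s$ tilts it by an angle $\tau\approx|s|/\sqrt K$. This tilt endangers about $n\tau$ correctly labeled samples, and keeping them on the right side takes $K\approx n\tau$ directions. Hence $\tau^3\approx s^2/n$.

**Corollary III.3.** *The following hold in the model (2).*

*(a) Finitely many wrong labels. Let $\alpha r>1/2$, fix $k\ge1$, and flip $k$ labels chosen independently of the features. Then*

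$$
n^{1/3}\,\epsilon_g(\hat w_F)\longrightarrow c_\alpha\,(\chi^2_k)^{1/3}\quad\text{in law.}
$$

*(b) Random noise. Flip each label independently with probability $p=p_n$, where $np\to\infty$ and $p/\epsilon_n^3\to\infty$. Then $\epsilon_g(\hat w_F)\asymp p^{1/3}$ with high probability. If also $p\to0$, then $\epsilon_g(\hat w_F)/p^{1/3}\to c_\alpha$ in probability.*

*(c) Adversarial noise. Let $1\le k=k_n=o(n)$ and $k\log(n/k)/(n\epsilon_n^3)\to\infty$. Then*

$$
\max_{|F|\le k}\epsilon_g(\hat w_F)=(1+o_{\mathbb P}(1))\;c_\alpha\Big(\frac{2k\log(n/k)}n\Big)^{1/3}.
$$

*Flipping the $k$ samples with the largest $|s_\mu|$ attains this value.*

The condition $\alpha r>1/2$ is equivalent to $a_{\rm SVM}>1/3$. It holds for every target (2) that lies in the kernel's Hilbert space, that is, for $r>1/2$. In this range one wrong label sets the exponent, and the rescaled error remains random in the limit. When $a_{\rm SVM}<1/3$, Theorem III.1 shows that the noiseless rate survives up to order $n^{1-3a_{\rm SVM}}$ random flips, and no further.

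Part (b) shows that small noise is strongly amplified. For $\alpha=2$ and $p=10^{-3}$, the leading-order formula gives an error of $3.7\%$.

**Remark III.4.** The proof of Theorem III.1 uses only an upper bound on $\|\hat w_F\|$. The theorem therefore holds for every classifier whose margin is at least a fixed fraction of the maximum, with constants depending on that fraction.

**Remark III.5.** The slowdown is specific to the estimator. With one wrong label, split the data into three equal parts and take the majority vote of the three SVMs. Two parts are clean, so the vote has error $O(\epsilon_n)$ with high probability.

### C. Comparison to earlier results

The bound of [12] concerns a different estimator, is one-sided, and has exponent $1/3$ even without noise. Here the noiseless exponent can be arbitrarily close to $1$, and the wrong label itself produces the exponent $1/3$. Theorem III.1 also shows that the relevant size of a corruption is $S_F$, and not $|F|$.

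This distinction matters for the additive noise $y=\mathrm{sign}(s+\Delta Z)$ considered in [1]. For fixed $\Delta\in(0,1]$, the fraction of wrong labels is of order $\Delta$, while $S_F/n\asymp\Delta^3$. The max-margin error then levels off at order $\Delta$. The same fraction of random flips gives order $\Delta^{1/3}$.

For labels drawn from a logistic model, Wu, Bartlett, Telgarsky and Yu [7] prove a lower bound of order $1/\sqrt{\log n}$ on the excess error of all interpolators, for sparse teachers in dimension of order $n\log n$. They conjecture a constant lower bound for the max-margin classifier under fast spectral decay.

Theorem III.1 confirms this conjecture in the model (2). Under logistic noise $\tau_F$ has a positive limit, so $\hat w_F$ disagrees with the Bayes classifier on a set of probability bounded below. Since $f^\star(x)$ has no atom at zero, the excess error is bounded below as well.

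## IV. Ridge classification

Let $\hat w_F^{\rm ridge}$ minimize $\frac1n\sum_\mu(y^\mu-w^\top\psi(x^\mu))^2+\lambda\|w\|^2$. We use the regularization $\lambda=n^{-\alpha/(1+2\alpha\min(r,1))}$ identified in [1]. The following bound is a standard computation, included for the comparison (Appendix D).

**Proposition IV.1.** *In the model (2), for any $k=k_n$,*

$$
\max_{|F|\le k}\epsilon_g(\hat w_F^{\rm ridge})=O_{\mathbb P}\Big(n^{-a_{\rm ridge}}\sqrt{\log n}+\sqrt{k/n}\Big).
$$

Since $a_{\rm ridge}<1/2$, finitely many wrong labels do not affect this rate. Moreover $a_{\rm ridge}>1/3$ exactly when $\alpha r>1$. Together with Corollary III.3(a), this shows that **for $\alpha r>1$, one randomly chosen wrong label reverses the ranking of the two classifiers**.

## V. Remarks for real data-sets

The coefficients measured in [1] fall on both sides of the threshold $\alpha r=1/2$. They give $\alpha r\approx0.1$ for CIFAR 10, $0.40$ for Fashion MNIST and $0.64$ for MNIST. In a Gaussian model with the MNIST coefficients, one wrong label lowers the exponent from $0.39$ to $1/3$.

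We have not run experiments, and our theorems do not cover non-Gaussian features. Under Gaussian design, the correction that fits a wrong label is spread over all other samples. A kernel in low dimension may instead fit it with a local bump. The response to a single flipped label is therefore a possible test of whether the Gaussian description applies to a given data-set.

## VI. Conclusion

Under Gaussian design and power-law source and capacity conditions, the max-margin error for any labeling is of the order of the noiseless error plus $(S_F/n)^{1/3}$. Every exponent $a_{\rm SVM}$ above $1/3$ is lost to one typical wrong label. We leave open the exact prefactor when the two terms are comparable, or when the flips are packed against the boundary.

## Appendix A: Reduction to an auxiliary problem

Constants may depend on $\alpha$ and $r$, and $n$ is always large. We write $x_+=\max(x,0)$, coordinatewise for vectors, and $\xi_U$ for the restriction of a vector $\xi$ to an index set $U$.

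### 1. Coordinates and scales

Write $\psi(x^\mu)=\Sigma^{1/2}z^\mu$ and $\beta=\Sigma^{1/2}w$. Define

$$
N(\beta)^2=\sum_kk^\alpha\beta_k^2=\|w\|^2,\qquad m=\langle b,\beta\rangle,\qquad\beta^\perp=\beta-mb,\qquad\sigma=\|\beta^\perp\|.
$$

Let $u_\mu=y^\mu s_\mu$, which equals $-|s_\mu|$ on $F$ and $|s_\mu|$ elsewhere. Call $\beta$ a *separator* if $N(\beta)<\infty$ and $y^\mu\langle z^\mu,\beta\rangle\ge1$ for all $\mu$. The SVM is the separator with the least $N$.

An integer $K$ is *admissible* if $n\epsilon_n\le K\le2n$. We always write $\tau=K/n$. Put

$$
K_F=\lceil n\max(\tau_F,\epsilon_n)\rceil,\qquad \mathcal F_K=\{F:S_F\le K\tau^2\}.
$$

If $\sum_\mu s_\mu^2\le2n$, every $K_F$ is admissible. For $K=K_F$ we have $F\in\mathcal F_K$ and

$$
(1-1/K)\,\tau\le\max(\tau_F,\epsilon_n)\le\tau.\tag{A1}
$$

When $m>0$ we use the rescaled margin and angle

$$
h=\frac1{m\tau},\qquad\vartheta=\frac\sigma{m\tau},\qquad\text{so that}\quad\epsilon_g=\frac1\pi\arctan(\tau\vartheta).
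$$

Uniformity over $F$ is possible because few sets have a small $S_F$.

**Lemma A.1.** *Fix $x,\eta\in(0,1)$, and let $\zeta(\eta)=2\eta+\eta\log(1/\eta)+\sqrt\eta$. There is a high-probability event $\mathcal E$, depending only on $s$, on which $\sum_\mu s_\mu^2\le2n$ and the following hold for all admissible $K$.*

1. *$|\mathcal F_K|\le e^{3K}$, and every $F\in\mathcal F_K$ has $|F|\le5K$.*
2. *At most $e^{\zeta(\eta)K}$ sets $F\in\mathcal F_K$ have $|F|\le\eta K$.*
3. *At most $K$ samples have $|s_\mu|\le\tau$, and at least $xK/3$ have $|s_\mu|\le x\tau$.*

*Proof.* For $q\in(0,1]$,

$$
\mathbb E\sum_Fq^{|F|}e^{-qS_F/\tau^2}=\Big(1+\frac q{\sqrt{1+2q/\tau^2}}\Big)^n\le e^{\sqrt q\,K}.
$$

Taking $q=1$ gives $\mathbb E|\mathcal F_K|\le e^{2K}$. Taking $q=\eta$ bounds the expected count in item 2 by $e^{(\zeta(\eta)-\eta)K}$. By Markov's inequality, the two counting bounds fail with probability at most $e^{-K}$ and $e^{-\eta K}$.

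The family $\mathcal F_K$ is closed under taking subsets. So $2^{|F|}\le e^{3K}$, which gives $|F|\le5K$.

Item 3 follows from Chernoff's bound, since $0.47t\le\mathbb P(|s_\mu|\le t)\le0.8t$ for $t\le2$. All failure probabilities are $O(e^{-cK})$, and their sum over $K\ge n\epsilon_n$ tends to zero. ∎

### 2. Gaussian comparison

We use the following theorem [15, 16]. Let $\mathcal V,\mathcal A$ be compact subsets of Euclidean spaces and $\Xi$ a continuous function. Let the matrix $X$ and the vectors $g,\xi$ have independent standard Gaussian entries. Define

$$
\Phi=\min_{v\in\mathcal V}\max_{a\in\mathcal A}\ a^\top Xv+\Xi(v,a),\qquad
\phi=\min_{v\in\mathcal V}\max_{a\in\mathcal A}\ \Xi(v,a)-\|v\|\,\xi^\top a-\|a\|\,g^\top v .
$$

Then $\mathbb P(\Phi<c)\le2\mathbb P(\phi\le c)$ for every real $c$. If both sets are convex and $\Xi$ is convex-concave, then also $\mathbb P(\Phi>c)\le2\mathbb P(\phi\ge c)$.

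From now on, $\xi\in\mathbb R^n$ and $g=(g_k)_{k\ge1}$ are standard Gaussian, independent of each other and of $s$. Define

$$
L_F(\beta)=\|(1-mu-\sigma\xi)_+\|,\qquad G(\beta)=\langle g,\beta\rangle-m\langle g,b\rangle .
$$

**Lemma A.2.** *Condition on $s$ and fix $F$. Let $T$ be an $\ell^2$-closed subset of a ball $\{N\le N_0\}$.*

1. *$\mathbb P(T\text{ contains a separator})\le2\,\mathbb P(L_F\le G_+\text{ somewhere on }T)$.*
2. *If $T$ is the whole ball, $\mathbb P(T\text{ contains no separator})\le2\,\mathbb P(L_F>G\text{ everywhere on }T)$.*

*Proof.* With $\mathcal A=\{a\ge0,\ \|a\|\le1\}$, let

$$
\Phi=\min_{\beta\in T}\max_{a\in\mathcal A}\sum_\mu a_\mu\big(1-mu_\mu-y^\mu\langle z^\mu,\beta^\perp\rangle\big),\qquad
\phi=\min_{\beta\in T}\max_{a\in\mathcal A}\ a^\top(1-mu-\sigma\xi)-\|a\|G(\beta).
$$

Let $\Pi_p$ be truncation to the first $p$ coordinates. On the ball,

$$
\|\beta-\Pi_p\beta\|\le N_0p^{-\alpha/2},\qquad|\langle z,\beta-\Pi_p\beta\rangle|\le N_0\Big(\sum_{k>p}k^{-\alpha}z_k^2\Big)^{1/2}.
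$$

The last sum tends to zero almost surely for $z=z^\mu$ and $z=g$. Hence $T$ is compact, both objectives are continuous on $T$, and the values $\Phi_p,\phi_p$ over $\Pi_pT$ converge almost surely to $\Phi,\phi$.

The vector $b$ has infinite support, so $\beta\mapsto\beta^\perp$ is injective on $\mathbb R^p$. Thus on $\mathbb R^p$, $m$ is a linear function of $v=\beta^\perp$. Given $s$, the maps $v\mapsto-y^\mu\langle z^\mu,v\rangle$ are independent standard Gaussian linear forms. The comparison theorem therefore applies to $\Phi_p,\phi_p$, with $\Xi=a^\top(1-mu)$.

Let $p\to\infty$ and then $c\downarrow0$. This gives $\mathbb P(\Phi\le0)\le2\mathbb P(\phi\le0)$. For the whole ball it also gives $\mathbb P(\Phi>0)\le2\mathbb P(\phi>0)$.

Finally, $\Phi\le0$ exactly when $T$ contains a separator. The inner maximum in $\phi$ is at most $(L_F-G)_+$, and it is positive whenever $L_F>G_+$. ∎

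We apply this lemma through the following **union bound**. Let $\mathcal G_K$ be a family of sets determined by $s$, with $|\mathcal G_K|\le e^{\zeta K}$ on $\mathcal E$. Let $\Omega_K$ be an event in $(s,\xi,g)$ with

$$
\mathbb P(\mathcal E\setminus\Omega_K)\le Ce^{-\zeta'K},\qquad\zeta'>\zeta.\tag{A2}
$$

Suppose that on $\mathcal E\cap\Omega_K$, the event on the right side of Lemma A.2 occurs for no $F\in\mathcal G_K$. Sum the lemma over $F$ and average over $s$. The probability that $\mathcal E$ holds and the event on the left side occurs for some $F\in\mathcal G_K$ is then at most $2Ce^{-(\zeta'-\zeta)K}$. The sum of these bounds over admissible $K$ tends to zero.

### 3. The term $G$

Let $I=\int_0^\infty(1+x^\alpha)^{-1}dx$ and $q_k=(1+(k/D)^\alpha)^{-1}$, and put $b^D=(q_kb_k)_k$. Completing the square in each coordinate gives

$$
\sigma^2+D^{-\alpha}N(\beta)^2=m^2B(D)^2+\sum_k\frac{(\beta_k-mq_kb_k)^2}{q_k}.\tag{A3}
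$$

The vector $\bar b^D=b^D/(1-B(D)^2)$ has $m=1$. For large $D$, (A3) gives

$$
\|\bar b^D-b\|^2+D^{-\alpha}N(\bar b^D)^2=\frac{B(D)^2}{1-B(D)^2}\le2B(D)^2.\tag{A4}
$$

The next lemma is a random version of Carlson's inequality [19], together with a near-extremal vector.

**Lemma A.3.** *Fix $\delta\in(0,1/2]$. For large $D$, the following hold with probability at least $1-C_\delta e^{-c_\delta D}$.*

1. *$G(\beta)^2\le(1+\delta)ID\,(\sigma^2+D^{-\alpha}N(\beta)^2)$ for all $\beta$. In particular $|G(\bar b^D)|\le2\sqrt{ID}\,B(D)$.*
2. *There is a unit vector $v\perp b$ with*

$$
G(v)\ge\Big((1-\delta)\frac{\alpha ID}{\alpha-1}\Big)^{1/2},\qquad N(v)^2\le(1+\delta)\frac{D^\alpha}{\alpha-1}.
$$

*Proof.* Integration by parts gives $\int_0^\infty(1+x^\alpha)^{-2}dx=(1-1/\alpha)I$. Fix a small $\delta'>0$. By Riemann sums and Bernstein's inequality,

$$
\sum_kq_kg_k^2,\qquad\sum_kq_k^2g_k^2,\qquad\sum_kq_k(1-q_k)g_k^2
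$$

are within a factor $1\pm\delta'$ of $ID$, $(1-1/\alpha)ID$ and $ID/\alpha$, except with probability $Ce^{-cD}$.

The variables $\gamma=\langle g,b^D-b\rangle/B(D)$, $\langle g,b^D\rangle$ and $g_1$ are centered Gaussians with variance at most one. So they are at most $\delta'\sqrt D$ in absolute value, except with a probability of the same form.

For item 1, write $G(\beta)=\langle g,\beta-mb^D\rangle+mB(D)\gamma$. By Cauchy–Schwarz and (A3),

$$
G(\beta)^2\le\Big(\sum_kq_kg_k^2+\gamma^2\Big)\big(\sigma^2+D^{-\alpha}N(\beta)^2\big).
$$

The bound on $G(\bar b^D)$ then follows from (A4).

For item 2, let $v'=(q_kg_k)_k$. The three sums above equal $\langle g,v'\rangle$, $\|v'\|^2$ and $D^{-\alpha}N(v')^2$. Subtract $\langle v',b\rangle/b_1=\langle g,b^D\rangle/b_1$ from the first coordinate of $v'$. This makes it orthogonal to $b$, and changes each of the three quantities by a factor $1+O(\delta')$. Normalize, and take $\delta'$ small. ∎

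### 4. The term $L_F$

For $m>0$ we have $L_F(\beta)=\sqrt K\,\Lambda_F(h,\vartheta)/h$, where

$$
\Lambda_F(h,\vartheta)=K^{-1/2}\,\|(h-u/\tau-\vartheta\xi)_+\|.
$$

With $\varphi$ the standard Gaussian density and $\varphi_0=\varphi(0)$, define

$$
\Psi(h,\vartheta)=1+\tfrac23\varphi_0\,\mathbb E(h-\vartheta Z)_+^3 .
$$

**Lemma A.4.** *Fix $M\ge1$. The following hold uniformly on $[0,M]^2$.*

1. *For every $F$,*
$$
\Big|\Lambda_F-\big((\tau_F/\tau)^3+\Lambda_\emptyset^2\big)^{1/2}\Big|\le2M\,\frac{\sqrt{|F|}+\|\xi_F\|}{\sqrt K}.
$$
2. *$\Lambda_\emptyset\le C_M$, except with probability $e^{-4K}$.*
3. *For each $\delta>0$ there are $c,C,\tau_0>0$ such that, if $\tau\le\tau_0$, then $|1+\Lambda_\emptyset^2-\Psi|\le\delta$, except with probability $Ce^{-cK}$.*

*Proof.* For $\mu\in F$, the entry in $\Lambda_F$ differs from $|s_\mu|/\tau$ by at most $M(1+|\xi_\mu|)$. The entry in $\Lambda_\emptyset$ is at most the same quantity. Outside $F$ the entries agree. Since $S_F/(K\tau^2)=(\tau_F/\tau)^3$, item 1 follows from the triangle inequality.

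Write $K\Lambda_\emptyset^2=\sum_\mu X_\mu$ with $X_\mu=(h-|s_\mu|/\tau-\vartheta\xi_\mu)_+^2$, and let

$$
Y_\mu=(1+|\xi_\mu|)^2\,\mathbf 1\{|s_\mu|\le M\tau(1+|\xi_\mu|)\}.
$$

Then $X_\mu\le M^2Y_\mu$, and both partial derivatives of $X_\mu$ are at most $2MY_\mu$ in absolute value. Integrating over $s_\mu$ first gives $\mathbb Ee^{Y_\mu/4}\le1+CM\tau$. Hence $\sum_\mu Y_\mu\le C_MK$, except with probability $e^{-4K}$. On this event item 2 holds, and $\Lambda_\emptyset^2$ is Lipschitz with a constant depending only on $M$.

The same estimate gives $\mathbb EX_\mu^j\le CM\tau\,j!\,(4M^2)^j$ for $j\ge1$. By Bernstein's inequality, at each fixed point $\Lambda_\emptyset^2$ is within $\delta/3$ of its mean, except with probability $2e^{-cK}$. The mean is

$$
\int_0^\infty2\varphi(\tau x)\,\mathbb E(h-x-\vartheta Z)_+^2\,dx=\Psi(h,\vartheta)-1+O_M(\tau^2).
$$

A finite net, depending only on $M$ and $\delta$, gives item 3. ∎

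We also use the Gaussian concentration bound, valid for any index set $U$ determined by $s$:

$$
\mathbb P\big(\|\xi_U\|>\sqrt{|U|}+t\ \big|\ s\big)\le e^{-t^2/2}.\tag{A5}
$$

## Appendix B: Rates for all labelings

We prove Theorem III.1. Use the union bound (A2) with $\mathcal G_K=\{F:K_F=K\}$, $\zeta=3$ and $\zeta'=4$.

Lemma A.3 is used with $\delta=1/2$ and $D=RK$. The constant $R\ge1$ is always large enough that the lemma fails with probability $O(e^{-4K})$.

Let $U_F=F\cup\{\mu:|s_\mu|\le\tau\}$, so that $|U_F|\le6K$ on $\mathcal E$. By (A5) with $t=4\sqrt K$, we may include in $\Omega_K$ the bound

$$
\|\xi_{U_F}\|\le7\sqrt K\qquad\text{for all }F\in\mathcal F_K.\tag{B1}
$$

### 1. The norm of the estimator

By Lemma A.4(1, 2) and (B1), $\Lambda_F\le C_0$ on $[0,7]^2$ for all $F\in\mathcal F_K$, with $C_0$ an absolute constant. Take $R$ with $IR\ge C_0^2$. Note that $B(D)\le\epsilon_n\le\tau$.

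Consider $\beta=\bar b^D/\tau+5v$, with $v$ from Lemma A.3. By that lemma and (A4), it has $h=1$ and $\vartheta\le7$, and

$$
G(\beta)\ge(5/\sqrt2-2)\sqrt{ID}\ge C_0\sqrt K\ge L_F(\beta),\qquad N(\beta)\le\Gamma K^{\alpha/2}
$$

for a constant $\Gamma$. By Lemma A.2(2), with high probability

$$
\|\hat w_F\|\le\Gamma K_F^{\alpha/2}\qquad\text{for all }F.\tag{B2}
$$

### 2. Upper bound on the error

Let $M$ be a large constant and suppose $\tau\le1/M$. Consider

$$
T=\{N\le\Gamma K^{\alpha/2},\ M\tau m\le1+\sigma\}.
$$

On $T$, Lemma A.3(1) gives $|G|\le C_1\sqrt K(1+\sigma)$, with $C_1$ independent of $M$.

The number of samples with $|s_\mu|\le M\tau/2$ and $\xi_\mu\le-1$ is binomial with mean at least $MK/30$. It is at least $MK/60$ except with probability $e^{-MK/240}$, which is at most $e^{-4K}$ for large $M$. At most $5K$ of these samples lie in $F$.

Each of the others has $u_\mu\in[0,M\tau/2]$. So on $T$ it satisfies $1-mu_\mu-\sigma\xi_\mu\ge(1+\sigma)/2$, whatever the sign of $m$. Thus, for large $M$,

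$$
L_F\ge\tfrac12(1+\sigma)\sqrt{(M/60-5)K}>G_+\qquad\text{on }T.
$$

By Lemma A.2(1), $T$ contains no separator. With (B2), this shows that with high probability, for all $F$ with $\tau=K_F/n\le1/M$, the SVM satisfies

$$
m>0,\qquad h+\vartheta<M.\tag{B3}
$$

Hence $\epsilon_g\le M\tau$. This bound is trivial when $\tau>1/M$.

### 3. Lower bound on the error

Fix $x\in(0,1/2)$ with $4\Gamma^2x^2\le2^{-4-\alpha}$, and use this $x$ in Lemma A.1. For a small $\eta>0$, consider

$$
T=\{N\le\Gamma K^{\alpha/2},\ \sigma\le\eta\tau m\}.
$$

Suppose some $\beta\in T$ has $L_F\le G_+$. Then $\beta\ne0$, so $m>0$ and $\vartheta\le\eta$. Lemma A.3(1) with $R=\eta^{-2/\alpha}$ gives

$$
\Lambda_F(h,\vartheta)\le C\sqrt R\,(\vartheta+\Gamma R^{-\alpha/2}h)\le C'\eta^{1-1/\alpha}(1+h).
$$

Restrict the norm in $\Lambda_F$ to $U_F$, and remove $\vartheta\xi$ using (B1). This gives

$$
K^{-1/2}\,\big\|\big((h-u/\tau)_+\big)_{U_F}\big\|\le C''\eta^{1-1/\alpha}(1+h).\tag{B4}
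$$

If $h\ge2x$, the samples with $|s_\mu|\le x\tau$ make the left side at least $\frac h2\sqrt{x/3}$. This contradicts (B4) for small $\eta$, so $h<2x<1$.

The samples in $F$ make the left side of (B4) at least $(\tau_F/\tau)^{3/2}$. So $\tau_F<\tau/2$ for small $\eta$, and (A1) forces $\epsilon_n\ge\tau/2$. Since $B(2D)\ge2^{-\alpha/2}B(D)$ for all $D$,

$$
B(K)\ge B(2n\epsilon_n)\ge2^{-1-\alpha/2}\,\tau .
$$

On the other hand, (A3) with $D=K$ gives

$$
B(K)^2\le\tau^2(\vartheta^2+\Gamma^2h^2)\le\tau^2(\eta^2+2^{-4-\alpha}).
$$

These two bounds are incompatible for small $\eta$.

By Lemma A.2(1) and (B2), with high probability the SVM has $\sigma>\eta\tau m$ for all $F$. Hence $\epsilon_g\ge\pi^{-1}\arctan(\eta\tau)\ge c\tau$, because $\tau\le2$. Finally, $\tau\asymp\epsilon_n+\tau_F$ by (A1). This proves Theorem III.1. ∎

## Appendix C: The exact prefactor

### 1. A two-dimensional variational problem

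For $\nu>0$ and $h,\vartheta\ge0$, define

$$
W_\nu(h,\vartheta)=\inf_{d>0}I\,(d\vartheta^2+d^{1-\alpha}\nu h^2)=A\,\vartheta^{2-2/\alpha}(\nu h^2)^{1/\alpha},
$$

where $A=I\alpha(\alpha-1)^{1/\alpha-1}$. When $h\vartheta>0$, the infimum is attained at $d^\alpha=(\alpha-1)\nu h^2/\vartheta^2$.

**Lemma C.1.** *The equation in (3) has a unique positive solution $t_\alpha$. There is $\nu_*>0$ such that $\Psi\ge W_{\nu_*}$ on $[0,\infty)^2$, with equality exactly at $\vartheta_*=\pi c_\alpha$, $h_*=t_\alpha\vartheta_*$.*

*Proof.* On the axes $W_\nu=0<\Psi$. Elsewhere put $t=h/\vartheta$, so that

$$
\frac{\Psi(h,\vartheta)}{\vartheta^{2-2/\alpha}h^{2/\alpha}}=t^{-2/\alpha}\Big(\vartheta^{-2}+\tfrac23\varphi_0J_3(t)\,\vartheta\Big).
$$

For fixed $t$, the unique minimizer is $\vartheta^3=3/(\varphi_0J_3(t))$. The minimum is a constant times $(t^{-3/\alpha}J_3(t))^{2/3}$.

We have $J_3'=3J_2$, and Gaussian integration by parts gives $J_3=tJ_2+2J_1$. So the derivative of $t^{-3/\alpha}J_3(t)$ has the sign of $(\alpha-1)tJ_2/(2J_1)-1$.

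The function $J_2$ is a convolution of log-concave functions, hence log-concave. So $2J_1/J_2=J_2'/J_2$ is nonincreasing, and $tJ_2/(2J_1)$ increases strictly from $0$ to $\infty$. This gives a unique solution $t_\alpha$, which is the unique minimizer in $t$. Define $\nu_*$ by setting $A\nu_*^{1/\alpha}$ equal to the minimum value of the ratio. ∎

Let $d_*$ attain the infimum in $W_{\nu_*}(h_*,\vartheta_*)$. Then

$$
\Psi(h_*,\vartheta_*)=\frac{\alpha I}{\alpha-1}\,d_*\vartheta_*^2,\qquad\nu_*=\frac{d_*^\alpha\,\vartheta_*^2}{(\alpha-1)h_*^2}.\tag{C1}
$$

### 2. Proof of Theorem III.2

**Choice of constants.** Take $M$ as in (B3), large enough that $(h_*,\vartheta_*)\in(0,M)^2$. Let $\mathcal U$ be any open neighborhood of $(h_*,\vartheta_*)$.

By Lemma C.1, each point of the compact set $[0,M]^2\setminus\mathcal U$ has some $d$ with $\Psi>I(d\vartheta^2+d^{1-\alpha}\nu_*h^2)$. By compactness there are finitely many values $d_1,\dots,d_l$, and numbers $\nu>\nu_*$ and $\delta_1\in(0,1/2]$, such that at every point of this set

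$$
\Psi-\delta_1>(1+\delta_1)\,I\,(d_j\vartheta^2+d_j^{1-\alpha}\nu h^2)\qquad\text{for some }j.\tag{C2}
$$

By (C1), we can choose $d_0$ slightly larger than $d_*$, and then decrease $\delta_1$, so that also

$$
\Psi(h_*,\vartheta_*)+\delta_1<(1-\delta_1)\frac{\alpha I}{\alpha-1}d_0\vartheta_*^2,\qquad(1+\delta_1)\frac{d_0^\alpha\vartheta_*^2}{(\alpha-1)h_*^2}<\nu.\tag{C3}
$$

None of these constants depends on $\eta$.

**The good event.** Let $\mathcal G_K$ consist of the sets $F$ that satisfy (4) and have $K_F=K$. For these sets,

$$
|F|\le\eta K,\qquad\epsilon_n\le\eta\tau,\qquad\tau\le2\eta,\qquad1-1/K\le\tau_F/\tau\le1 .
$$

We need only consider those $K$ for which the two middle inequalities hold. By Lemma A.1(2), $|\mathcal G_K|\le e^{\zeta(\eta)K}$ on $\mathcal E$.

Let $\Omega_K$ be the event on which Lemma A.3 holds with accuracy $\delta_1$ at $D=d_0K,\dots,d_lK$, and

$$
|\Lambda_F^2-\Psi|\le\delta_1\quad\text{on }[0,M]^2\text{ for all }F\in\mathcal G_K.\tag{C4}
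$$

To obtain (C4), combine Lemma A.4(1, 3) with (A5) at $t=\delta_2\sqrt K$, for a small $\delta_2$ depending only on $\delta_1$ and $M$. The union of (A5) over $\mathcal G_K$ fails with probability at most $e^{-\delta_2^2K/4}$ once $\zeta(\eta)\le\delta_2^2/4$.

So for all small $\eta$, $\mathbb P(\mathcal E\setminus\Omega_K)\le Ce^{-cK}$ with $c>0$ independent of $\eta$. Since $\zeta(\eta)\to0$ as $\eta\to0$, (A2) holds for small $\eta$.

**A separator of nearly minimal norm.** Let $D=d_0K$. For $\eta\le d_0$ we have $D\ge n\epsilon_n$, and so $B(D)\le\epsilon_n\le\eta\tau$. With $v$ from Lemma A.3, consider

$$
\beta=\frac{\bar b^D+\tau\vartheta_*v}{\tau h_*}.
$$

By that lemma and (A4), it has $h=h_*$ and $\vartheta=\vartheta_*+O(\eta)$, and

$$
\frac{h_*G(\beta)}{\sqrt K}\ge\vartheta_*\Big((1-\delta_1)\frac{\alpha Id_0}{\alpha-1}\Big)^{1/2}-O(\eta),\qquad
\frac{N(\beta)^2}{K^\alpha}\le(1+\delta_1)\frac{d_0^\alpha\vartheta_*^2}{(\alpha-1)h_*^2}+O(\eta).
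$$

For small $\eta$, (C3) and (C4) give $L_F(\beta)\le G(\beta)$ and $N(\beta)^2\le\nu K^\alpha$. By Lemma A.2(2), with high probability $\|\hat w_F\|^2\le\nu K_F^\alpha$ for every $F$ satisfying (4).

**Exclusion of all other angles.** Consider

$$
T=\{N^2\le\nu K^\alpha,\ m>0,\ (h,\vartheta)\in[0,M]^2\setminus\mathcal U\}.
$$

This set is closed, since $h\le M$ keeps $m$ away from zero. For $\beta\in T$, choose $j$ as in (C2). Lemma A.3(1) and (C4) give

$$
\frac{h^2G(\beta)^2}K\le(1+\delta_1)I(d_j\vartheta^2+d_j^{1-\alpha}\nu h^2)<\Psi-\delta_1\le\Lambda_F^2=\frac{h^2L_F(\beta)^2}K .
$$

By Lemma A.2(1), with high probability $T$ contains no separator for any $F\in\mathcal G_K$ and any $K$.

Take $2\eta\le1/M$. The SVM then lies in the box $[0,M]^2$ by (B3), and it has $N^2\le\nu K^\alpha$. Hence $(h,\vartheta)\in\mathcal U$. Its error is $\pi^{-1}\arctan(\tau\vartheta)$, where $\tau\le2\eta$ and $\tau/\tau_F\to1$ uniformly. Taking $\mathcal U$ small, and then $\eta$ small, proves the theorem. ∎

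## Appendix D: Consequences and ridge classification

### 1. Proof of Corollary III.3

**(a)** Here $S_F\sim\chi^2_k$ and $\epsilon_n=o(n^{-1/3})$. For each $\eta$, condition (4) therefore holds with high probability, and Theorem III.2 applies.

**(b)** By Chebyshev's inequality, $S_F/(np)$ and $|F|/(np)$ tend to $1$ in probability. Theorem III.1 gives the order of the error. If $p\to0$, then $p=o(p^{1/3})$, so (4) holds with high probability and Theorem III.2 gives the prefactor.

**(c)** Let $F_*$ index the $k$ largest $|s_\mu|$, and put $x=2\log(n/k)\to\infty$. We have

$$
S_{F_*}\le kx+\sum_\mu(s_\mu^2-x)_+,
$$

and the last sum has mean at most $2ne^{-x/2}=2k$. For each $\delta\in(0,1)$, the number of samples with $s_\mu^2\ge(1-\delta)x$ is binomial, and its mean divided by $k$ tends to infinity. Hence $S_{F_*}=(1+o_{\mathbb P}(1))kx$.

It follows that $\tau_{F_*}\to0$ and $\epsilon_n+k/n=o_{\mathbb P}(\tau_{F_*})$. Every $F$ with $|F|\le k$ has $\tau_F\le\tau_{F_*}$.

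Fix $\delta>0$. Theorem III.2 applies to all such $F$ with $\tau_F\ge\delta\tau_{F_*}$, including $F_*$. By Theorem III.1, the remaining sets have error at most $C(\epsilon_n+\delta\tau_{F_*})$. Letting $\delta\to0$ concludes the proof. ∎

### 2. Proof of Proposition IV.1

Let $D=\lambda^{-1/\alpha}$, so that $D/n=n^{-2a_{\rm ridge}}$. Put $Q=\Sigma+\lambda$ and $\hat Q=\hat\Sigma+\lambda$, where $\hat\Sigma$ is the empirical covariance.

For Gaussian vectors with covariance $V$, the empirical covariance satisfies [20]

$$
\mathbb E\|\hat V-V\|\le C\Big(\sqrt{\|V\|\,\mathrm{tr}V/n}+\mathrm{tr}V/n\Big).
$$

The vectors $Q^{-1/2}\psi$ have covariance $\mathrm{diag}(q_k)$, with norm at most $1$ and trace at most $ID=o(n)$. Hence $\hat Q\succeq Q/2$ with high probability.

With correct labels, the population minimizer $w_\lambda$ satisfies $\Sigma^{1/2}w_\lambda=\sqrt{2/\pi}\,b^D$. Splitting the sum at $k=D$ gives

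$$
\|b^D-b\|^2\le CD^{-2\alpha\min(r,1)}\log D\le C'n^{-2a_{\rm ridge}}\log n .
$$

Next, $\hat w_\emptyset^{\rm ridge}-w_\lambda=\hat Q^{-1}\chi$, where

$$
\chi=\frac1n\sum_\mu\psi(x^\mu)\big(\mathrm{sign}(s_\mu)-w_\lambda^\top\psi(x^\mu)\big)-\lambda w_\lambda
$$

is centered. Cauchy–Schwarz and Gaussian fourth moments give $\mathbb E\|Q^{-1/2}\chi\|^2\le CD/n$. On the event $\hat Q\succeq Q/2$, we have $\|\Sigma^{1/2}\hat Q^{-1}\chi\|\le2\|Q^{-1/2}\chi\|$.

Finally, let $P$ be the matrix with rows $\psi(x^\mu)^\top$. The estimator is the image of the label vector under $\hat Q^{-1}P^\top/n$. On the same event,

$$
\|\Sigma^{1/2}\hat Q^{-1/2}\|\le\sqrt2,\qquad\|\hat Q^{-1/2}P^\top\|\le\sqrt n .
$$

Flipping $F$ changes the label vector by $2\sqrt{|F|}$ in norm. It therefore changes $\Sigma^{1/2}\hat w^{\rm ridge}$ by at most $\sqrt{8|F|/n}$.

The three bounds control the distance from $\Sigma^{1/2}\hat w_F^{\rm ridge}$ to $\sqrt{2/\pi}\,b$, and hence its angle with $b$. ∎
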